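\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,bm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Computing Wasserstein Rate-Distortion-Perception Functions with Limited Common Randomness:\\ A Convex Hierarchy and Nearly Matching Conditional Lower Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Convergent algorithms are available for the information rate-distortion-perception (RDP) function. When perception is measured on whole sequences, however, that function describes codes with unlimited common randomness. For a finite rate $C$ of common randomness the optimization is non-convex. We study its complexity for finite alphabets, distortions in $[0,1]$ and Wasserstein perception constraints. We construct a hierarchy of convex barycenter problems which computes the optimal distortion at rate $R$ within $\eps$. With $N$ reconstruction letters, its running time is $N^{O(1+R/\eps^2)}$ times a polynomial in the input length and $1/\eps$. We then show that this exponent is optimal up to a factor $O(\log(R/\eps^2))$, assuming the Gap Exponential Time Hypothesis, for all fixed $R\ge1$, $C\ge 0$ and sufficiently small $\eps$. When $\eps$ is a small constant and $R$ is part of the input, the algorithm is quasi-polynomial with exponent $O(\log N)$ if the source has at most $N$ letters. Under the Exponential Time Hypothesis this is optimal up to a power of $\log\log N$. Both lower bounds hold when one finite metric defines distortion and perception. For squared-error distortion, in contrast, we obtain a polynomial-time approximation scheme for all rates and dimensions.
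\end{abstract}

\section{Introduction}

Rate-distortion-perception (RDP) theory adds to lossy compression the requirement that reconstructions be distributed nearly like the source \cite{BM}. Closed forms are rare, so the theory needs a counterpart of the Blahut--Arimoto algorithm \cite{Arimoto,Blahut}. For the \emph{information} RDP function, which is a convex program, several have been developed. Chen et al.\ \cite{WBM} recast the Wasserstein case as a barycenter problem, and Serra, Stavrou and Kountouris \cite{SSK} treated $f$-divergences. Chen, Chen, Niu and Wu \cite{CCNW}, whose paper is our starting point, relaxed the barycenter model and obtained an $O(1/n)$ error bound after $n$ outer iterations.

What these algorithms say about codes depends on how perception is measured. If only the law of each reconstructed symbol is constrained, the information RDP function is the operational limit \cite{CYW}. If the law of the whole sequence is constrained, it is the limit when the encoder and decoder share unlimited randomness, and it can be far too optimistic otherwise \cite{SLY,Wagner}. The tradeoff $D(R,C,P)$ for a finite rate $C$ of common randomness has been characterized at perfect perception \cite{SLY,Wagner} and for quadratic costs \cite{QCYX}, and it has been evaluated for Gaussian sources \cite{QCYX,WSL}. See \cite{CK} for a survey.

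Computing this tradeoff is a different matter. Given an auxiliary variable, the source and the reconstruction are independent, so the distortion is bilinear in two unknown distributions and convexity is lost. For general costs we know of no earlier method with a global guarantee other than exhaustive search, and of no complexity lower bound. The closest hardness results are those of Bruno and Vaccaro \cite{BV1,BV2}. They prove that Wyner's common information and the information bottleneck are NP-hard to compute to inverse-polynomial accuracy.

In this paper, we give nearly matching upper and conditional lower bounds for the Wasserstein case. Let the source have $M$ letters and the reconstruction $N$ letters, and let the distortion lie in $[0,1]$.
\begin{itemize}
\item Up to polynomial factors, $D(R,C,P)$ can be computed within $\eps$ in time $N^{O(1+\min\{R,\log M\}/\eps^2)}$, with all constraints met exactly. For squared error the time is $(MN)^{O(1/\eps)}$, and in fixed dimension it is fully polynomial (Theorem~\ref{thm:alg}).
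\item Under the Gap Exponential Time Hypothesis (Gap-ETH), the exponent of $N$ must be $\Omega\big((R/\eps^2)/\log(R/\eps^2)\big)$ for all fixed $R\ge1$, $C\ge0$ and small $\eps$ (Theorem~\ref{thm:fixed}).
\item Under the Exponential Time Hypothesis (ETH), a small constant accuracy requires time $N^{\log N/(\log\log N)^{O(1)}}$ when $C=0$ and $R$ is part of the input (Theorem~\ref{thm:growing}).
\end{itemize}
In particular, unless ETH fails, the guarantee of \cite{CCNW} has no general analogue for limited common randomness. No method with polynomial-time iterations has error $\mathrm{poly}(M,N)/n$ after $n$ steps.

Our algorithm keeps the two couplings of the barycenter model in \cite{WBM,CCNW}. It enlarges the support of their common marginal, and attaches to each support point a convex majorant of the bilinear distortion. The analysis uses the sampling arguments familiar from approximate equilibria and signaling \cite{LMM,Barman,Mixture}.

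The ETH bound adapts birthday repetition \cite{AIM}, with a common-neighborhood count in the spirit of \cite{Manurangsi} and a masking device similar to that of \cite{Rubinstein}. Birthday repetition naturally gives an exponent proportional to $1/\eps$. To reach $R/\eps^2$ we use a different reduction, in which the encoder spreads a weak bias over many nearly Gaussian coordinates. Its soundness rests on the sharp constant in Gaussian concentration.

Section~\ref{sec:RDP} defines the tradeoff and writes it in barycenter form. Section~\ref{sec:algorithm} describes the algorithm, and Section~\ref{sec:convergence} proves its guarantees. Section~\ref{sec:lower} contains the two lower bounds. Section~\ref{sec:conclusion} states what remains open.

\section{The RDP functions with limited common randomness}\label{sec:RDP}

Let a memoryless source have distribution $\bm p$ on $\mathcal X=\{x_1,\dots,x_M\}$, with $M\ge2$ and all $p_i>0$. Let $\hat{\mathcal X}=\{\hat x_1,\dots,\hat x_N\}$ be the reconstruction alphabet. We are given a distortion $d_{ij}=d(x_i,\hat x_j)\in[0,1]$ and a transport cost $c_{ij}=c(x_i,\hat x_j)\in[0,\infty)$. We assume $P\ge\sum_ip_i\min_jc_{ij}$, since otherwise the perception constraint below cannot be met. Logarithms are natural.

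\begin{definition}\label{def:op}
A code of length $n$ has a uniform seed $K$ independent of $X^n$, a randomized encoder $(X^n,K)\mapsto J$, and a randomized decoder $(J,K)\mapsto\hat X^n$. Its distortion is $\frac1n\sum_t\E\, d(X_t,\hat X_t)$. Its perception loss is the optimal transport cost between $\bm p^{\otimes n}$ and the law of $\hat X^n$, for the cost $\frac1n\sum_tc(\cdot,\cdot)$. We write $D(R,C,P)$ for the infimum of the numbers $D$ such that, for every $\eta>0$, some code has at most $e^{n(R+\eta)}$ messages, at most $e^{n(C+\eta)}$ seeds, distortion at most $D+\eta$ and perception loss at most $P+\eta$.
\end{definition}

This is the sequence-level formulation of \cite{QCYX} and \cite[Sect.~3.1]{CK}. We need a single-letter expression for it. The following one comes from the standard arguments of \cite{Cuff,SLY,Wagner,QCYX}. We include the proof because those papers do not state it for our costs.

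\begin{proposition}\label{prop:single}
We have
\begin{subequations}\label{eq:single}
\begin{align}
D(R,C,P)=\min\quad&\E\, d(X,\hat X)\\
\text{s.t.}\quad&X\sim\bm p,\quad X'\sim\bm p,\quad \E\, c(X',\hat X)\le P,\\
&I(X;U)\le R,\quad I(X';U)\le R+C,
\end{align}
\end{subequations}
where the minimum is over Markov chains $X-U-(X',\hat X)$ with $U$ finite.
\end{proposition}

\begin{proof}
The two marginals, the two mutual informations and the two costs are averages over $U$ of continuous functions of the conditional laws. By Carath\'eodory's theorem, $2M+3$ values of $U$ suffice. By compactness the minimum is attained, and it is the limit of the minima with constraints relaxed by $\eta\to0$.

Given a code, draw $X'^n\sim\bm p^{\otimes n}$ from $\hat X^n$ through an optimal transport plan. Let $t$ be an independent uniform time index and $U=(J,K,t)$. Then $X_t-U-(X'_t,\hat X_t)$ is a Markov chain. Since $X^n$ and $X'^n$ are both i.i.d.,
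\begin{align*}
nI(X_t;U)&\le I(X^n;J\mid K)\le n(R+\eta),\\
nI(X'_t;U)&\le I(X'^n;J,K)\le n(R+C+2\eta).
\end{align*}
This proves the converse.

For achievability, take a feasible chain. Draw words $u^n(j,k)$ i.i.d.\ from the law of $U$, for $\lfloor e^{n(R+\eta)}\rfloor$ messages and $\lceil e^{nC}\rceil$ seeds. Define a law $Q$ by choosing $(J,K)$ uniformly and passing $u^n(J,K)$ through the memoryless channel from $U$ to $(X,X',\hat X)$.

The soft-covering lemma \cite{Cuff} says that a random codebook of rate above the mutual information reproduces the i.i.d.\ output law, with expected total variation tending to zero. Apply it to each seed and to the whole codebook, and use the law of large numbers. We obtain codebooks with three properties. First, $Q_{X^nK}$ is within $o(1)$ of $\bm p^{\otimes n}\times\mathrm{Unif}$. Second, $Q_{X'^n}$ is within $o(1)$ of $\bm p^{\otimes n}$. Third, both average costs are within $o(1)$ of their single-letter values.

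The code with encoder $Q_{J|X^nK}$ and decoder $Q_{\hat X^n|JK}$ has a joint law within $o(1)$ of $Q$. The costs are bounded, so it meets Definition~\ref{def:op}.
\end{proof}

For a finite label set $\mathcal L$, put $w_{iu}=\Pr(U=u\mid X=x_i)$ and $\Pi_{iju}=\Pr(X'=x_i,\hat X=\hat x_j,U=u)$. These nonnegative variables satisfy the linear constraints
\begin{subequations}\label{eq:poly}
\begin{align}
&\sum_uw_{iu}=1,\qquad\sum_{j,u}\Pi_{iju}=p_i,\qquad\sum_{i,j,u}c_{ij}\Pi_{iju}\le P,\\
&\sum_ip_iw_{iu}=\sum_{i,j}\Pi_{iju}=r_u .
\end{align}
\end{subequations}
Let $\bm\mu_u$, $\bm\mu'_u$ and $\bm\nu_u$ be the conditional laws of $X$, $X'$ and $\hat X$ given $U=u$. The rate constraints are
\begin{equation}\label{eq:rates}
I_1:=\sum_ur_u\KL(\bm\mu_u\|\bm p)\le R,\qquad I_2:=\sum_ur_u\KL(\bm\mu'_u\|\bm p)\le R+C.
\end{equation}
The vectors $r_u\bm\mu_u$, $r_u\bm\mu'_u$ and $r_u\bm\nu_u$ are linear in $(\bm w,\bm\Pi)$. Hence $I_1$ and $I_2$ are sums of perspectives of convex functions, and are convex. The only non-convex part of the problem is the objective $\sum_ur_u\,\bm\mu_u^{\top}\bm d\,\bm\nu_u$.

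\begin{remark}
If $C\ge\log M$, the constraint on $I_2$ is void and $U=\hat X$ is optimal. The objective is then linear, and we recover the barycenter model of \cite{WBM,CCNW} with the roles of rate and distortion exchanged. On a common alphabet, $c_{ij}=\mathbf 1_{i\ne j}$ gives the sequence-level version of the total variation constraint. Taking also $P=0$ gives the perfect-perception formula of \cite{SLY,Wagner}.
\end{remark}

\section{The lifted barycenter algorithm}\label{sec:algorithm}

Suppose that each label $u\in\mathcal L$ carries a continuous, jointly convex function satisfying
\begin{equation}\label{eq:major}
\varphi_u(\bm\mu,\bm\nu)\ge\bm\mu^{\top}\bm d\,\bm\nu\qquad\text{for all distributions }\bm\mu,\bm\nu .
\end{equation}
The \emph{lifted barycenter problem} is the convex program
\begin{equation}\label{eq:lift}
D_{\mathcal L}=\min_{\bm w,\bm\Pi,\bm r}\ \Phi:=\sum_{u\in\mathcal L}r_u\varphi_u(\bm\mu_u,\bm\nu_u)\qquad\text{s.t. \eqref{eq:poly} and \eqref{eq:rates}},
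\end{equation}
where a term with $r_u=0$ is zero. We want a small family in which, at every $(\bm\mu,\bm\nu)$, some majorant is almost tight. The choice depends on the distortion.

\subsection{Bounded distortion case}

Fix an integer $k\ge1$ and a number $\tau>0$. A label is a tuple $u=(j_1,\dots,j_k)$ of reconstruction indices. Put $\bar d_{iu}=\frac1k\sum_{s}d_{ij_s}$ and
\begin{equation}\label{eq:phi1}
\varphi_u(\bm\mu,\bm\nu)=\sum_i\mu_i\bar d_{iu}+\tau\KL(\bm\mu\|\bm p)+\tau\log\sum_ip_i\exp\frac{(\bm d\bm\nu)_i-\bar d_{iu}}{\tau}.
\end{equation}
This is a convex function of $\bm\mu$ plus a convex function of $\bm\nu$. Property \eqref{eq:major} follows from the Gibbs variational inequality
\begin{equation}\label{eq:DV}
\E_{\bm\mu}F\le\KL(\bm\mu\|\bm p)+\log\E_{\bm p}e^{F}.
\end{equation}

\subsection{Squared-error case}

Suppose that the letters are given points of a Euclidean space and $d_{ij}=\|x_i-\hat x_j\|^2$. Hamming distortion is of this form. Conditional means govern this case, as in \cite{XLCZ,QCYX}. Write $m_\mu$ and $m_\nu$ for the means of $\bm\mu$ and $\bm\nu$. A label is now a point $u$ of the space, and
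\begin{equation}\label{eq:phi2}
\varphi_u(\bm\mu,\bm\nu)=\bm\mu^{\top}\bm d\,\bm\nu+\tfrac12\|m_\mu+m_\nu-u\|^2 .
\end{equation}
Property \eqref{eq:major} is clear. The function is convex because it equals
\[
\sum_i\mu_i\|x_i\|^2+\sum_j\nu_j\|\hat x_j\|^2+\tfrac12\|m_\mu-m_\nu\|^2-\ip{u}{m_\mu+m_\nu}+\tfrac12\|u\|^2 .
\]
At level $k$ the labels are all averages of $k$ points of the form $x_i+\hat x_j$, repetitions allowed. There are at most $(MN)^k$ of them.

Algorithm~\ref{alg} treats both cases. It moves the rate constraints into a penalty and restores them at the end. From now on $R>0$ and $R_0=\min\{R,\lceil\log M\rceil\}$.

\begin{algorithm}[ht]
\caption{Lifted barycenter algorithm}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $\bm p,\bm d,\bm c$, the levels $R,C,P$, and an accuracy $\eps\in(0,1)$.
\STATE For a general distortion, use \eqref{eq:phi1} with $k=\lceil2R_0/\eps^2\rceil$ and $\tau=\eps/(4R_0)$. For squared error, use \eqref{eq:phi2} with $k=\lceil1/\eps\rceil$ or, in fixed dimension, with a $\sqrt\eps$-net of the possible values of $m_\mu+m_\nu$.
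\STATE With $\xi=\max\{0,I_1-R,I_2-R-C\}$, minimize $\Phi+\xi/R$ over the polytope \eqref{eq:poly} to accuracy $\eps/4$.
\STATE Round $\xi$ up to a rational $\bar\xi\le\xi+\eps R/4$.
\STATE With probability $\bar\xi/(R+\bar\xi)$, use instead a new label under which $X$ and $(X',\hat X)$ are independent and have their overall marginal laws.
\RETURN the resulting chain $X-U-(X',\hat X)$ and its distortion.
\end{algorithmic}
\end{algorithm}

\section{Convergence Analysis}\label{sec:convergence}

We first reduce the error of \eqref{eq:lift} to a pointwise question about the majorants.

\begin{lemma}\label{lem:merge}
If $U$ is optimal in \eqref{eq:single}, then
\[
D(R,C,P)\le D_{\mathcal L}\le\E\min_{v\in\mathcal L}\varphi_v(\bm\mu_U,\bm\nu_U).
\]
\end{lemma}

\begin{proof}
A feasible point of \eqref{eq:lift} defines a feasible chain in \eqref{eq:single}, whose distortion is at most $\Phi$ by \eqref{eq:major}. This gives the first inequality.

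For the second, let $\tilde U$ be the function of $U$ that selects a minimizing label. Define $\bm w$ and $\bm\Pi$ from the laws of $(X,\tilde U)$ and $(X',\hat X,\tilde U)$. Then \eqref{eq:poly} holds, and \eqref{eq:rates} holds by data processing. The conditional laws at label $v$ are $\E[(\bm\mu_U,\bm\nu_U)\mid\tilde U=v]$. Jensen's inequality gives $\Phi\le\E\varphi_{\tilde U}(\bm\mu_U,\bm\nu_U)$.
\end{proof}

\begin{lemma}\label{lem:err}
For the family \eqref{eq:phi1},
\[
D_{\mathcal L}\le D(R,C,P)+\tau R_0+\frac1{8k\tau}.
\]
For the level-$k$ family \eqref{eq:phi2},
\[
D_{\mathcal L}\le\Big(1+\frac1{2k}\Big)D(R,C,P).
\]
\end{lemma}

\begin{proof}
Fix $(\bm\mu,\bm\nu)$. In the first case, draw the entries of $u$ independently from $\bm\nu$. Then $\E\bar d_{iu}=(\bm d\bm\nu)_i$, and Hoeffding's lemma gives
\[
\E\exp\frac{(\bm d\bm\nu)_i-\bar d_{iu}}{\tau}\le\exp\frac1{8k\tau^2}.
\]
By concavity of the logarithm,
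\[
\min_u\varphi_u(\bm\mu,\bm\nu)\le\bm\mu^{\top}\bm d\,\bm\nu+\tau\KL(\bm\mu\|\bm p)+\frac1{8k\tau}.
\]
Now apply Lemma~\ref{lem:merge} and $I(X;U)\le R_0$.

In the second case, let $u$ be the average of $k$ independent sums $x+\hat x$ with $(x,\hat x)\sim\bm\mu\times\bm\nu$. Writing $\mathrm{Var}$ for total variance,
\[
\E\|m_\mu+m_\nu-u\|^2=\frac{\mathrm{Var}(\bm\mu)+\mathrm{Var}(\bm\nu)}k\le\frac{\bm\mu^{\top}\bm d\,\bm\nu}k .
\]
Lemma~\ref{lem:merge} again gives the claim.
\end{proof}

With the best $\tau$, the first error bound is $\sqrt{R_0/(2k)}$. Neither bound depends on $C$, $P$ or the transport cost.

\begin{theorem}\label{thm:alg}
Let the input be rational of total length $L$, with $0\le d_{ij}\le1$ and $R>0$. Algorithm~\ref{alg} returns a feasible chain of \eqref{eq:single} with distortion at most $D(R,C,P)+\eps$. Its running time is
\begin{enumerate}
\item[(i)] $N^{O(1+R_0/\eps^2)}\,\mathrm{poly}(L,1/\eps)$ for a general distortion;
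\item[(ii)] $(MN)^{O(1/\eps)}\,\mathrm{poly}(L)$ for squared error in any dimension;
\item[(iii)] $\mathrm{poly}(L,1/\eps)$ for squared error in a fixed dimension.
\end{enumerate}
\end{theorem}

\begin{proof}
In each case $D_{\mathcal L}\le D(R,C,P)+\eps/2$. This is Lemma~\ref{lem:err} in cases (i) and (ii), and Lemma~\ref{lem:merge} in case (iii). So Step~2 finds a point with $\Phi+\xi/R\le D(R,C,P)+3\eps/4$.

Step~4 preserves the marginals and the perception cost. It multiplies $I_1$ and $I_2$ by $R/(R+\bar\xi)$, which restores \eqref{eq:rates}. It increases the distortion by at most $\bar\xi/R\le\xi/R+\eps/4$. This proves the first claim.

For Step~2 we use the ellipsoid method \cite[Sect.~4.3]{GLS}. It approximately minimizes a linear function over a convex body given by a weak membership oracle and by inner and outer balls. The time is polynomial in the dimension, the encoding lengths and the number of digits of accuracy.

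Take as the body the epigraph of $\Phi+\xi/R$ over the polytope \eqref{eq:poly}, within the affine hull of the polytope, cut off two units above an upper bound on the function. The affine hull and the two balls are found by linear programming. The function can be evaluated to any number of digits in polynomial time. A nearly feasible output becomes feasible when moved slightly toward the center of the inner ball.

The time is therefore polynomial in $L$, $1/\eps$ and $|\mathcal L|$. In case (iii), the values of $m_\mu+m_\nu$ form a set of diameter at most $4$, so a grid gives a net of size $\mathrm{poly}(1/\eps)$.
\end{proof}

\section{Complexity Lower Bounds}\label{sec:lower}

Call an instance \emph{metric} if $\mathcal X\subset\hat{\mathcal X}$, the source is uniform on $\mathcal X$, and $d$ and $c$ are both given by one metric on $\hat{\mathcal X}$ of diameter at most $1$. We prove that the exponent in Theorem~\ref{thm:alg}(i) is nearly optimal on metric instances.

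The gap problem for 3-SAT asks to distinguish satisfiable formulas from \emph{$\delta$-far} formulas, in which every assignment violates at least a fraction $\delta$ of the $m$ clauses. We use two hypotheses, both for deterministic algorithms.
\begin{itemize}
\item ETH \cite{IPZ}: for some $c_0>0$, 3-SAT cannot be solved in time $O(2^{c_0m})$.
\item Gap-ETH \cite{Dinur16,MR}: for some $c_0,\delta>0$, the gap problem cannot be solved in time $O(2^{c_0m})$.
\end{itemize}
We also use two polynomial-time reductions. Dinur's PCP theorem \cite{Dinur07} maps 3-SAT with $m_0$ clauses to the gap problem with $m_0(\log m_0)^{O(1)}$ clauses and constant $\delta$. At the price of constant factors in $m$ and $\delta$, one may assume that each clause has three distinct variables and each variable occurs in exactly five clauses \cite{PY,Feige}.

We assume this regular form. In this section $n$ is the number of variables, so $5n=3m$, and truth values are $\pm1$. Each reduction has a parameter $g=o(m)$. Adding fewer than $g$ satisfiable components with three variables and five clauses makes $m$ divisible by $g$, and at worst halves the gap. Below, $\delta\in(0,1)$ is a rational constant bounding the gap from below after this step, and $o(1)$ refers to $m\to\infty$.

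\subsection{From games to metric instances}

Split the clauses into $b=m/g$ groups of size $g$. A \emph{question} $T=(T_1,\dots,T_b)$ selects one clause from each group. Let $\mathcal Q$ be the set of questions. An \emph{answer} $\beta=(\beta_1,\dots,\beta_b)$ gives one of the seven satisfying assignments to each $T_j$; these need not agree with one another. Let $\mathcal B$ be the set of triples $(T,\beta,z)$ with a \emph{mask} $z\in\{\pm1\}^a$, where $a$ is a second parameter.

Given a finite set $\mathcal A$ and a payoff $V:\mathcal A\times\mathcal B\to[0,1]$, define
\[
\omega(R,R')=\sup\E V(A,B).
\]
The supremum is over finite Markov chains $A-U-B$ in which $A$ is uniform on $\mathcal A$, the question $T$ of $B$ is uniform on $\mathcal Q$, $I(A;U)\le R$ and $I(T;U)\le R'$.

Put $\mathcal X=\mathcal A\times\mathcal Q$ and $\hat{\mathcal X}=\mathcal X\sqcup\mathcal B$. Distinct points of $\mathcal X$ are at distance $1$, and so are distinct points of $\mathcal B$. The remaining distances are
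\[
\rho\big((A,T),B\big)=\begin{cases}1/2&\text{if $B$ has question $T$},\\ \big(25-V(A,B)\big)/32&\text{otherwise.}\end{cases}
\]
All nonzero distances lie in $[1/2,1]$, so $\rho$ is a metric. We obtain a metric instance with
\begin{equation}\label{eq:size}
N=|\mathcal A|g^b+2^a(7g)^b .
\end{equation}
The perception constraint will force the decoder to spread over all questions, while leaving its answers free.

\begin{lemma}\label{lem:embed}
For all $R,C,\eps\ge0$, this instance satisfies
\begin{align*}
D(R,C,\tfrac12)&\le\frac{25-\omega(R,0)}{32},\\
D(R,C,\tfrac12+\eps)&\ge\frac{25-\omega(R,R+C)-4\eps}{32}-\frac{R+1}{b\log g}.
\end{align*}
\end{lemma}

\begin{proof}
Given a chain admissible for $\omega(R,0)$, put $X=(A,T'')$, $X'=(A',T)$ and $\hat X=B$, where $A'$ and $T''$ are uniform and independent of everything else. Then $I(X;U)\le R$, $I(X';U)=0$ and $\rho(X',\hat X)=1/2$. Also $\rho(X,\hat X)\le(25-V(A,B))/32$. This gives the first bound.

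For the second, take a feasible chain of \eqref{eq:single} and write $X=(A,T'')$ and $X'=(A',T)$. Let $E_1$ be the event $\hat X\in\mathcal X$. Let $E_2$ be the event that $\hat X\in\mathcal B$ has a question other than $T$. The perception constraint gives
\[
\tfrac12\big(1-\Pr E_1-\Pr E_2\big)+\tfrac34\Pr E_2\le\tfrac12+\eps,
\]
so $\Pr E_2\le2\Pr E_1+4\eps$. Put $B=\hat X$ outside $E_1\cup E_2$, and otherwise let $B$ be a fixed triple with question $T$. Then $A-U-B$ is admissible for $\omega(R,R+C)$.

Let $E_0$ be the event that $\hat X=X$, or that $\hat X\in\mathcal B$ has question $T''$. If $X$ and $\hat X$ were independent, it would have probability at most $g^{-b}$. Data processing therefore gives
\[
\Pr(E_0)\,b\log g-\log2\le I(X;\hat X)\le R .
\]
Outside $E_0$ we have
\[
32\,\rho(X,\hat X)\ge25-V(A,B)+7\cdot\mathbf 1_{E_1}-\mathbf 1_{E_2},
\]
and the right side never exceeds $32$. Take expectations and use $7\Pr E_1-\Pr E_2\ge-4\eps$.
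\end{proof}

\subsection{Fixed rate case}

Fix $R\ge1$ and an integer $g\ge2R$, both independent of $m$. Put
\[
\theta=\frac\delta{12},\qquad a=\Big\lfloor\frac{2R}{\theta^2(1+6\theta^2)}\Big\rfloor,\qquad S=\theta\sqrt{\frac{2R}g}\le\theta .
\]
Then
\begin{equation}\label{eq:a}
2R(1-7\theta^2)\le a\theta^2\le2R .
\end{equation}

Let $t=2\lceil\log m\rceil$. Let $\mathcal A$ index a family of vectors in $\{\pm1\}^{an}$ such that any $t$ coordinates of a uniformly chosen member are independent and unbiased. Such a family of size $(an)^{O(t)}=e^{o(m)}$ can be constructed explicitly \cite{ABI}. We write its members as $A=(A_1,\dots,A_a)$ with $A_s\in\{\pm1\}^n$.

For a question $T$ and answer $\beta$, let $\bm q=\bm q(T,\beta)\in\mathbb Z^n$ have as its $i$th entry the sum of the values that $\beta_1,\dots,\beta_b$ give to variable $i$. Then $\|\bm q\|_\infty\le5$ and $\|\bm q\|_1\le3b$, so $\|\bm q\|_2^2\le15b$. For $B=(T,\beta,z)$ define
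\[
\bm v_B=\frac{\theta}{\sqrt{15ab}}\,(z_1\bm q,\dots,z_a\bm q),\qquad V(A,B)=\frac{1+\sin\ip{A}{\bm v_B}}2 .
\]
Note that $\|\bm v_B\|_2\le1$ and $\|\bm v_B\|_\infty\le b^{-1/2}$. In the actual instance $V$ is rounded to $\lceil\log m\rceil$ digits, which changes $\omega$ by $o(1)$.

The first lemma lets us compute with a standard Gaussian vector $\Gamma\in\mathbb R^{an}$ in place of $A$.

\begin{lemma}\label{lem:gauss}
For fixed $k$, we have $\E e^{\ii\ip A{\bm\zeta}}=\E e^{\ii\ip\Gamma{\bm\zeta}}+o(1)$ uniformly over $\|\bm\zeta\|_2\le k$, $\|\bm\zeta\|_\infty\le k/\sqrt b$. For fixed $\lambda>0$, we have $\E e^{\lambda F(A)}=\E e^{\lambda F(\Gamma)}+o(1)$ uniformly over all convex combinations $F$ of the functions $\sin\ip{\cdot}{\bm v_B}$.
\end{lemma}

\begin{proof}
The moments of $\ip A{\bm\zeta}$ up to order $t$ equal those for fully independent signs, and the $t$th is at most $(t-1)!!\,k^t$. Taylor's theorem gives
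\[
\Big|\E e^{\ii\ip A{\bm\zeta}}-\prod_j\cos\zeta_j\Big|\le\frac{2(t-1)!!\,k^t}{t!}=o(1).
\]
Moreover,
\[
\Big|\prod_j\cos\zeta_j-e^{-\|\bm\zeta\|_2^2/2}\Big|\le\sum_j\big|\cos\zeta_j-e^{-\zeta_j^2/2}\big|\le\sum_j\zeta_j^4\le\frac{k^4}b .
\]
This proves the first claim.

The power $F^k$ is a linear combination of such exponentials, with coefficients of total modulus at most $1$. So $\sup_F|\E F(A)^k-\E F(\Gamma)^k|$ tends to zero for each $k$, and it is always at most $2$. Sum with weights $\lambda^k/k!$ and use dominated convergence.
\end{proof}

\begin{lemma}\label{lem:yes}
If the formula is satisfiable, then $\omega(R,0)\ge\frac12+\frac12(1-\frac\delta{16})S-o(1)$.
\end{lemma}

\begin{proof}
Let $\bm\sigma\in\{\pm1\}^n$ be a satisfying assignment and $\bm f=\theta\bm\sigma/\sqrt n$. Given $A$, draw independent signs $z_s$ with means $\sin\ip{A_s}{\bm f}$, and put $U=z$. Draw $T$ uniformly and independently, let $\beta$ be the restriction of $\bm\sigma$, and put $B=(T,\beta,z)$. Then $I(T;U)=0$.

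A sign with mean $y$ has divergence $\sum_{j\ge1}y^{2j}/(2j(2j-1))\le y^2/2+y^4$ from a fair sign. Since $\E\ip{A_s}{\bm f}^2=\theta^2$ and $\E\ip{A_s}{\bm f}^4\le3\theta^4$,
\[
I(A;U)\le a\big(\theta^2/2+3\theta^4\big)\le R .
\]

Fix $T$ and put $\bm h=\theta\bm q/\sqrt{15ab}$, so that $a\|\bm h\|_2^2\le\theta^2$. Since $\ip{\bm\sigma}{\bm q}=3b$ and $15n=9bg$,
\[
\psi:=\ip{\bm f}{\bm h}=\frac{\theta^2}{\sqrt{ag}} .
\]
By \eqref{eq:a}, $(1-7\theta^2)S\le a\psi\le S$. Averaging over $z$ gives
\[
\E e^{\ii\ip A{\bm v_B}}=\E\prod_{s=1}^a\Big(\cos\ip{A_s}{\bm h}+\ii\sin\ip{A_s}{\bm f}\sin\ip{A_s}{\bm h}\Big).
\]
The product is a combination of boundedly many exponentials covered by Lemma~\ref{lem:gauss}. Up to $o(1)$, uniformly in $T$, its mean is therefore the Gaussian value
\[
e^{-a\|\bm h\|_2^2/2}(1+\ii y)^a,\qquad y=e^{-\theta^2/2}\sinh\psi .
\]
Since $\psi\le\sinh\psi\le\psi e^{\psi^2/6}$ and $\psi\le\theta$, we have $e^{-\theta^2/2}\psi\le y\le\psi$. Thus $ay\le\theta$, and the binomial expansion gives
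\[
\mathrm{Im}(1+\ii y)^a\ge ay-(ay)^3\ge(1-\theta^2)ay .
\]
It follows that
\[
\E\sin\ip A{\bm v_B}\ge e^{-\theta^2}(1-\theta^2)(1-7\theta^2)S-o(1)\ge(1-9\theta^2)S-o(1).
\]
Finally, $9\theta^2\le\delta/16$.
\end{proof}

For a $\delta$-far formula, the answers partly cancel whenever the question is well spread.

\begin{lemma}\label{lem:cancel}
Let the formula be $\delta$-far. Let $(T,\beta)$ have any distribution, and let $\kappa$ be the divergence of the law of $T$ from the uniform law. Then
\[
\frac{\|\E\bm q(T,\beta)\|_2}{\sqrt{15b}}\le\frac{1-\delta/3}{\sqrt g}+\sqrt{\frac{2\kappa}b}.
\]
\end{lemma}

\begin{proof}
For a clause $e$, let $\pi_e$ be the probability that $T$ selects it. Let $\bar\beta_e\in\mathbb R^n$ be its conditional mean answer, extended by zeros outside its variables. If $\pi_e=0$, use any satisfying assignment of $e$. Then $\E\bm q=\sum_e\pi_e\bar\beta_e$. Put $\tilde{\bm q}=\frac1g\sum_e\bar\beta_e$.

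The divergences of the $b$ marginals of $T$ from uniform sum to at most $\kappa$. Cauchy--Schwarz, followed by Pinsker's inequality in each group, gives
\[
\|\E\bm q-\tilde{\bm q}\|_2^2\le15\sum_e(\pi_e-1/g)^2\le30\kappa .
\]

Choose $\bm\sigma\in\{\pm1\}^n$ with $\ip{\bm\sigma}{\tilde{\bm q}}=\|\tilde{\bm q}\|_1$. We always have $\ip{\bm\sigma}{\bar\beta_e}\le3$, and $\ip{\bm\sigma}{\bar\beta_e}\le1$ if $\bm\sigma$ violates $e$. Hence $\|\tilde{\bm q}\|_1\le(3-2\delta)b$. Since $\|\tilde{\bm q}\|_\infty\le5/g$,
\[
\|\tilde{\bm q}\|_2^2\le\frac{15b}g\Big(1-\frac{2\delta}3\Big)\le\frac{15b}g\Big(1-\frac\delta3\Big)^2 .
\]
The triangle inequality completes the proof.
\end{proof}

\begin{lemma}\label{lem:no}
If the formula is $\delta$-far, then for every fixed $R'$,
\[
\omega\big((1+\tfrac\delta{64})R,R'\big)\le\tfrac12+\tfrac12\big(1-\tfrac\delta4\big)S+o(1).
\]
\end{lemma}

\begin{proof}
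Take an admissible chain and fix a value $u$ of $U$. Let $\kappa_u$ be the divergence of the conditional law of $T$ from uniform, so that $\E\kappa_U\le R'$. Define
\[
F_u(\bm x)=\E\big[\sin\ip{\bm x}{\bm v_B}\mid U=u\big],\qquad\bm x\in\mathbb R^{an}.
\]

We first bound its gradient, with all expectations conditional on $U=u$. The $s$th block of $\nabla F_u(\bm x)$ is
\[
\frac\theta{\sqrt{15ab}}\,\E\big[z_s\cos\ip{\bm x}{\bm v_B}\,\bm q\big]=\frac\theta{\sqrt{15ab}}\,\E[\chi\bm q],
\]
where $\chi$ is a random sign whose mean given $B$ is $z_s\cos\ip{\bm x}{\bm v_B}$. We have $\|\E[\chi\bm q]\|_2\le\E\|\E[\bm q\mid\chi]\|_2$. Conditioning on $\chi$ raises the divergence of $T$ by at most $\log2$ on average. Apply Lemma~\ref{lem:cancel} conditionally on $\chi$, use concavity of the square root, and add the squared norms of the $a$ blocks. This gives
\[
\|\nabla F_u(\bm x)\|_2\le\ell_u:=\theta\Big(\frac{1-\delta/3}{\sqrt g}+\sqrt{\frac{2(\kappa_u+1)}b}\Big)\qquad\text{for all }\bm x .
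\]
Since $b\to\infty$, we have $\E\ell_U^2\le(1-\delta/3)^2\theta^2/g+o(1)$.

Gaussian concentration \cite[Thm.~5.5]{BLM} states that an $\ell$-Lipschitz function $F$ satisfies $\log\E e^{\lambda(F(\Gamma)-\E F(\Gamma))}\le\lambda^2\ell^2/2$. The function $F_u$ is odd, so its Gaussian mean is zero. Take the constant $\lambda=2R/S$. By Lemma~\ref{lem:gauss}, for uniform $A$ and uniformly in $u$,
\[
\log\E e^{\lambda F_u(A)}\le\lambda^2\ell_u^2/2+o(1).
\]
By the Markov property, $\E\sin\ip A{\bm v_B}=\E F_U(A)$. Apply \eqref{eq:DV} to the law of $A$ given $U=u$, and average over $u$:
\[
\E F_U(A)\le\frac{I(A;U)}\lambda+\frac\lambda2\E\ell_U^2+o(1)\le\frac S2\Big(1+\frac\delta{64}+\Big(1-\frac\delta3\Big)^2\Big)+o(1).
\]
Since $(1-\delta/3)^2\le1-5\delta/9$, this is at most $(1-\delta/4)S+o(1)$.
\end{proof}

These lemmas give the lower bound for a fixed rate.

\begin{theorem}\label{thm:fixed}
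Assume Gap-ETH. There are constants $c_1,\eps_0>0$ with the following property. For all fixed rational $R\ge1$, $C\ge0$ and $0<\eps\le\eps_0$, no algorithm computes $D(R,C,\frac12)$ within $\eps$ on all metric instances in time
\[
O\Big(N^{\,c_1(R/\eps^2)/\log(R/\eps^2)}\Big).
\]
This holds even when the distances have $O(\log N)$ digits.
\end{theorem}

\begin{proof}
Take $g=\lfloor2R(\delta\theta/(1120\eps))^2\rfloor$. For small $\eps_0$ we have $g\ge2R$ and $g=\Theta(R/\eps^2)$, with constants depending only on $\delta$. Also $\delta S/16\ge70\eps$.

By Lemmas~\ref{lem:yes} and~\ref{lem:no} with $R'=2R+C$, the bounds on $\omega$ for satisfiable and $\delta$-far formulas differ by at least $70\eps-o(1)$. The corresponding bounds in Lemma~\ref{lem:embed} differ by at least $66\eps/32-o(1)$, which exceeds $2\eps$ for large $m$. So an $\eps$-approximation decides the gap problem.

By \eqref{eq:size}, $\log N\le(m/g)\log(7g)+o(m)$. The instance is built in time $N^{O(1)}$. Together with the supposed algorithm, this takes time
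\[
\exp\Big(O\Big(\frac{\log g}g+c_1\Big)m\Big).
\]
For small $\eps_0$ and $c_1$, this contradicts Gap-ETH.
\end{proof}

\subsection{Growing rate case}

Now take $a=\lceil\sqrt m\rceil$ and $g=(1+o(1))\sqrt m/\log m$. Then $b=(1+o(1))\sqrt m\log m$, so $a/b\to0$ and $a/g\to\infty$. Put $R=\lceil a\log2\rceil$.

An element $A\in\mathcal A$ is a list of $a$ variables $i_1,\dots,i_a$ and $a$ signs $\alpha_1,\dots,\alpha_a$, so $|\mathcal A|=(2n)^a$. A mask $z$ turns $A$ into the list of literals ``variable $i_s$ has value $\alpha_sz_s$''. For $B=(T,\beta,z)$, put $V(A,B)=0$ if some $\beta_j$ contradicts one of these literals, and $V(A,B)=1$ otherwise.

\begin{lemma}\label{lem:birthday}
If the formula is satisfiable, then $\omega(R,0)=1$. If it is $\delta$-far, then
\[
\omega\big((1+\tfrac\delta{64})R,2R\big)\le1-\tfrac\delta{32}+o(1).
\]
\end{lemma}

\begin{proof}
Given a satisfying assignment $\bm\sigma$, put $z_s=\alpha_s\sigma_{i_s}$ and $U=z$. Draw $T$ independently and answer according to $\bm\sigma$. Then $V=1$ and $I(A;U)\le a\log2$.

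Now let the formula be $\delta$-far, put $\gamma=\delta/16$, and take an admissible chain. Adjoin the mask of $B$ to $U$. This preserves the Markov property and $I(A;U)$, and afterwards $I(T;U)\le2R+a\log2=o(b)$.

Consider the information densities
\[
\imath_A=\log\frac{\Pr(A\mid U)}{\Pr(A)},\qquad\imath_T=\log\frac{\Pr(T\mid U)}{\Pr(T)} .
\]
Their negative parts have mean at most $1$. Markov's inequality gives, for large $m$,
\[
\Pr\big(\imath_A>a(\log2+\gamma)\big)\le\frac{(1+\gamma/4)R+1}{a(\log2+\gamma)}\le1-\frac\gamma2,\qquad\Pr(\imath_T>\gamma b)=o(1).
\]
It remains to show that, outside these two events, $V=1$ has probability $o(1)$.

Fix $U=u$, which fixes the mask. Let $\mu$ and $\nu$ be the conditional laws of the literal list and of $(T,\beta)$, restricted to the complements of the two events and not renormalized. Each literal list has $\mu$-mass at most $e^{\gamma a}n^{-a}$. Each question has $\nu$-mass at most $e^{\gamma b}g^{-b}$. Let $W=\int V\,d\mu\,d\nu$ and $k=\lceil2g/\gamma\rceil$. Jensen's inequality gives
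\begin{equation}\label{eq:power}
W^k\le\int\mu\big(\text{lists contradicted by none of }B_1,\dots,B_k\big)\,d\nu^{\otimes k}(B_1,\dots,B_k).
\end{equation}

First consider tuples whose questions together miss more than $2\gamma m$ clauses. The questions avoiding a fixed set of that size have $\nu$-mass at most $e^{\gamma b}e^{-2\gamma m/g}=e^{-\gamma b}$. So these tuples have total mass at most $2^me^{-\gamma bk}\le e^{-m}$.

Any other tuple misses at most $2\gamma m=\delta m/8$ clauses. By regularity, at most $\delta n/8$ variables receive no value from its answers. Take an assignment that agrees with the answers on every variable receiving exactly one value. Each clause it violates is either missed or contains a variable receiving both values. So at least $\frac15\cdot\frac78\delta m=\frac7{24}\delta n$ variables receive both values. The number of uncontradicted literals is therefore at most
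\[
n+\frac{\delta n}8-\frac{7\delta n}{24}=\Big(1-\frac\delta6\Big)n .
\]
For such a tuple, the integrand in \eqref{eq:power} is at most $e^{\gamma a-\delta a/6}\le e^{-\gamma a}$.

Hence $W\le(e^{-m}+e^{-\gamma a})^{1/k}$. This tends to zero uniformly in $u$, because $a/k\to\infty$.
\end{proof}

\begin{theorem}\label{thm:growing}
Assume ETH. There are constants $c_2,\eps_1>0$ such that no algorithm, given a metric instance and a rate $R$, computes $D(R,0,\frac12)$ within $\eps_1$ in time
\[
O\Big(N^{\log N/(\log\log N)^{c_2}}\Big).
\]
This holds even when all distances are multiples of $1/32$.
\end{theorem}

\begin{proof}
Apply the PCP theorem to a formula with $m_0$ clauses, and then the construction above. Put $\eps_1=\delta/2240$, so that the gap in Lemma~\ref{lem:birthday} is $70\eps_1-o(1)$. Since $R/(b\log g)\to0$, Lemma~\ref{lem:embed} shows as before that an $\eps_1$-approximation decides satisfiability.

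By \eqref{eq:size}, $\sqrt m\le\log N=O(\sqrt m\log^2m)$. The total time is
\[
N^{O(1)}+\exp\big(O(m(\log m)^{4-c_2})\big).
\]
As $m=m_0(\log m_0)^{O(1)}$, this is $2^{o(m_0)}$ for large $c_2$, contradicting ETH.
\end{proof}

\begin{remark}
Both proofs allow slack in the constraints. They apply to any algorithm whose output lies between $D((1+\frac\delta{64})R,C,\frac12+\eps)-\eps$ and $D(R,C,\frac12)+\eps$.

Theorem~\ref{thm:growing} also holds for the model with i.i.d.\ reconstructions of \cite{XLCZ}, in which $I(\hat X;U)\le R+C$ replaces the constraint on $I(X';U)$. Its optimal distortion is at least ours, as one sees by drawing $X'$ from $\hat X$ through an optimal plan. In the satisfiable case our chain remains feasible, because $I(\hat X;U)\le H(U)\le R$.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

For finite alphabets, bounded distortion and Wasserstein perception, lifting the barycenter model gives a globally convergent method for every rate of common randomness. Its running time has exponent $O(1+\min\{R,\log M\}/\eps^2)$. Under Gap-ETH, the dependence on $R$ and $\eps$ is optimal up to a logarithm. Under ETH, quasi-polynomial time is needed at a small constant accuracy. Squared-error distortion avoids both lower bounds.

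These are worst-case complexity results, and we have not tested the method numerically. The upper bounds cover total variation and perfect perception, but the lower bounds use a general ground metric and $P=1/2$. The optimal exponent in those two special cases remains open.

\begin{thebibliography}{99}
\bibitem{AIM} S. Aaronson, R. Impagliazzo, D. Moshkovitz. AM with multiple Merlins. Proc.\ CCC, 2014.
\bibitem{ABI} N. Alon, L. Babai, A. Itai. A fast and simple randomized parallel algorithm for the maximal independent set problem. J. Algorithms 7, 1986.
\bibitem{Arimoto} S. Arimoto. An algorithm for computing the capacity of arbitrary discrete memoryless channels. IEEE Trans.\ Inf.\ Theory 18, 1972.
\bibitem{Barman} S. Barman. Approximating Nash equilibria and dense bipartite subgraphs via an approximate version of Carath\'eodory's theorem. Proc.\ STOC, 2015.
\bibitem{Blahut} R. Blahut. Computation of channel capacity and rate-distortion functions. IEEE Trans.\ Inf.\ Theory 18, 1972.
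\bibitem{BM} Y. Blau, T. Michaeli. Rethinking lossy compression: The rate-distortion-perception tradeoff. Proc.\ ICML, 2019.
\bibitem{BLM} S. Boucheron, G. Lugosi, P. Massart. Concentration Inequalities. Oxford University Press, 2013.
\bibitem{BV1} R. Bruno, U. Vaccaro. Wyner's common information and the common entropy are NP-hard to compute. arXiv:2610.15402, 2026.
\bibitem{BV2} R. Bruno, U. Vaccaro. The information bottleneck and the privacy funnel are NP-hard. arXiv:2610.22272, 2026.
\bibitem{CCNW} C. Chen, L. Chen, X. Niu, H. Wu. A convergent primal-dual algorithm for computing rate-distortion-perception functions. arXiv:2508.13486, 2025.
\bibitem{WBM} C. Chen, X. Niu, W. Ye, S. Wu, B. Bai, W. Chen, S. Lin. Computation of rate-distortion-perception functions with Wasserstein barycenter. Proc.\ ISIT, 2023.
\bibitem{CK} J. Chen, A. Khisti. An overview of rate-distortion-perception theory. arXiv:2609.15580, 2026.
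\bibitem{CYW} J. Chen, L. Yu, J. Wang, W. Shi, Y. Ge, W. Tong. On the rate-distortion-perception function. IEEE J. Sel.\ Areas Inf.\ Theory 3, 2022.
\bibitem{Mixture} Y. Cheng, H. Y. Cheung, S. Dughmi, E. Emamjomeh-Zadeh, L. Han, S.-H. Teng. Mixture selection, mechanism design, and signaling. Proc.\ FOCS, 2015.
\bibitem{Cuff} P. Cuff. Distributed channel synthesis. IEEE Trans.\ Inf.\ Theory 59, 2013.
\bibitem{Dinur07} I. Dinur. The PCP theorem by gap amplification. J. ACM 54, 2007.
\bibitem{Dinur16} I. Dinur. Mildly exponential reduction from gap 3SAT to polynomial-gap label-cover. ECCC TR16-128, 2016.
\bibitem{Feige} U. Feige. A threshold of $\ln n$ for approximating set cover. J. ACM 45, 1998.
\bibitem{GLS} M. Gr\"otschel, L. Lov\'asz, A. Schrijver. Geometric Algorithms and Combinatorial Optimization. Springer, 1988.
\bibitem{IPZ} R. Impagliazzo, R. Paturi, F. Zane. Which problems have strongly exponential complexity? J. Comput.\ Syst.\ Sci.\ 63, 2001.
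\bibitem{LMM} R. Lipton, E. Markakis, A. Mehta. Playing large games using simple strategies. Proc.\ EC, 2003.
\bibitem{Manurangsi} P. Manurangsi. Almost-polynomial ratio ETH-hardness of approximating densest $k$-subgraph. Proc.\ STOC, 2017.
\bibitem{MR} P. Manurangsi, P. Raghavendra. A birthday repetition theorem and complexity of approximating dense CSPs. Proc.\ ICALP, 2017.
\bibitem{PY} C. Papadimitriou, M. Yannakakis. Optimization, approximation, and complexity classes. J. Comput.\ Syst.\ Sci.\ 43, 1991.
\bibitem{QCYX} X. Qu, J. Chen, L. Yu, X. Xu. Rate-distortion-perception theory for the quadratic Wasserstein space. IEEE Trans.\ Inf.\ Theory 71, 2025.
\bibitem{Rubinstein} A. Rubinstein. Honest signaling in zero-sum games is hard, and lying is even harder. Proc.\ ICALP, 2017.
\bibitem{SLY} N. Saldi, T. Linder, S. Y\"uksel. Output constrained lossy source coding with limited common randomness. IEEE Trans.\ Inf.\ Theory 61, 2015.
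\bibitem{SSK} G. Serra, P. A. Stavrou, M. Kountouris. Alternating minimization schemes for computing rate-distortion-perception functions with $f$-divergence perception constraints. IEEE Trans.\ Inf.\ Theory 71, 2025.
\bibitem{Wagner} A. B. Wagner. The rate-distortion-perception tradeoff: The role of common randomness. arXiv:2202.04147, 2022.
\bibitem{WSL} W. Wang, S. Shao, R. Li, J. Qian, J. Chen, B. Xia. Rate-distortion-perception tradeoff for vector Gaussian sources with limited common randomness: Exact characterization and approximate universality. arXiv:2611.04693, 2026.
\bibitem{XLCZ} L. Xie, L. Li, J. Chen, Z. Zhang. Output-constrained lossy source coding with application to rate-distortion-perception theory. IEEE Trans.\ Commun.\ 73, 2025.
\end{thebibliography}

\end{document}
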